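# One Variance Recursion: A Short Analysis of Local SGD under Upper and Lower Smoothness

Claude

*Autonomous unpublished manuscript*

## Abstract

The step size of Local SGD is limited by positive curvature, and the time between communications by negative curvature. Hu, Wu and Huang (2023) established this separation in a convergence theorem with linear speedup. We give a shorter proof, in which the disagreement among workers is read off from a scalar recursion for the variance of a single SGD run. The proof gives the same bound with the same constants, removes one of the three step size conditions, and relaxes another. We also examine their two companion bounds, for Lookahead and for Local SGD without linear speedup. Both are false as printed when negative curvature strongly dominates. We prove the second for exactly those curvature ratios for which it is true, and recover the first up to an absolute constant.

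## 1. Introduction

A Lipschitz constant $L$ for the gradient does not record the sign of the curvature. The sign matters when several copies of a model are trained separately, because at small step sizes only negative curvature amplifies their differences. Hu, Wu and Huang (2023), cited below as HWH, therefore use an upper curvature bound $L^+$ and a lower bound $-L^-$. Their central claim is that, with step size $\gamma=\mathcal O(1/L^+)$, it suffices to average every $\tau=\mathcal O(1/(\gamma L^-))$ steps.

We take as their main theorem the version of this claim that yields linear speedup for Local SGD, HWH Theorem 6.4. Its proof tracks both the spread of the workers' parameters and the spread of their gradients. It then cancels the second quantity, at the price of an extra condition $\gamma^2L^2(\tau-1)\le 1/2$.

In this paper we show that the spread of the gradients is not needed. A gradient step is $(1+\gamma L^-)$-Lipschitz, so the variance of one SGD run satisfies
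$$v_{l+1}\le(1+\gamma L^-)^2v_l+\gamma^2\sigma^2 .$$
The workers are independent copies of that run. Inserting this bound into the usual descent inequality proves the theorem at full strength, without the extra condition (Theorem 6.3). The complete proof is in Appendices B and D.1. It uses no result of HWH.

HWH state two other versions of their claim, Theorems 5.3 and 6.7. Neither can be proved as printed, since both fail when $L^+/L^-<(e^2-7)/4\approx0.097$ (Theorem 7.1). We prove HWH Theorem 6.7 for every other ratio, and find the optimal replacement below the threshold (Theorem 6.5). Our result on HWH Theorem 5.3 is less complete: it loses a factor of at most 6, either in the bound or in the admissible horizon (Theorem 5.1). The convergence rates drawn from these two theorems are unaffected.

## 2. Related Works

**Expansion of a gradient step.** Bounding the Lipschitz constant of a gradient step through the Hessian spectrum is classical (Polyak, 1987). Hardt et al. (2016) base their stability theory on such bounds. Richards & Rabbat (2021) show that, for weakly convex losses, the expansion factor depends only on the negative curvature. Lemma 4.4 is a standard fact of this kind, and we claim no novelty for it.

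**Local SGD.** Applying the descent inequality to the virtual average of the workers is standard (Stich, 2019; Yu et al., 2019). For convex objectives, Khaled et al. (2020), Woodworth et al. (2020) and Wang et al. (2021) control disagreement by using the fact that gradient steps do not increase distances. Glasgow et al. (2022) study Local SGD through the distribution of a single SGD run. Lemma 6.1 carries these ideas over to the weakly convex setting.

**Weakly convex objectives.** After HWH, the closest work is Cheng & Glasgow (2025). They analyze clipped Local Adam under weak convexity by combining a contraction estimate with descent on a Moreau envelope. Appendix A compares the arguments.

**Lookahead.** The method is due to Zhang et al. (2019), and Wang et al. (2020) analyzed it under Lipschitz smoothness. The idea of bounding the cost of averaging by $L^-$ alone is from HWH. We use it in Theorem 5.1 and in one case of Theorem 6.5.

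## 3. Preliminary

The objective $F(x)=\mathbb E_{\xi\sim\mathcal D}[F_\xi(x)]$ is differentiable on $\mathbb R^d$ and attains its minimum. For the initial point $z_0$, put $\Delta=F(z_0)-\min F$. Every stochastic gradient uses a fresh independent sample.

**Assumption 3.1** (Bounded variance). For all $x$, $\mathbb E_\xi\nabla F_\xi(x)=\nabla F(x)$ and $\mathbb E_\xi\|\nabla F_\xi(x)-\nabla F(x)\|^2\le\sigma^2$.

The symbols $\mathbb E_t,\mathbb E_l,\mathbb E_i$ denote uniform averages over rounds $0\le t<T$, inner steps $0\le l<\tau$, and workers $1\le i\le N$. A plain $\mathbb E$ is an expectation, and $\operatorname{Var}(Y)=\mathbb E\|Y-\mathbb EY\|^2$.

## 4. Curvature and the Gradient Step

The following conditions are required for all $x,y\in\mathbb R^d$.

**Assumption 4.1** (Lipschitz smoothness). $\|\nabla F(y)-\nabla F(x)\|\le L\|y-x\|$.

**Assumption 4.2** (Upper smoothness). $\langle\nabla F(y)-\nabla F(x),y-x\rangle\le L^+\|y-x\|^2$.

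**Assumption 4.3** (Lower smoothness). $\langle\nabla F(y)-\nabla F(x),y-x\rangle\ge-L^-\|y-x\|^2$.

We take $L^-\ge0$ and $L^+>0$. (If $L^+=0$, then $F$ is concave and bounded below, hence constant.)

The last two assumptions say that $\frac{L^+}2\|\cdot\|^2-F$ and $F+\frac{L^-}2\|\cdot\|^2$ have monotone gradients, so both functions are convex. The tangent inequality for the first is
$$F(y)\le F(x)+\langle\nabla F(x),y-x\rangle+\tfrac{L^+}2\|y-x\|^2. \tag{1}$$
Jensen's inequality for the second, applied to a finitely supported random vector $Y$, is
$$F(\mathbb EY)\le\mathbb EF(Y)+\tfrac{L^-}2\operatorname{Var}(Y). \tag{2}$$

We need one more consequence of the two curvature bounds.

**Lemma 4.4.** *Under Assumptions 4.2 and 4.3, $\nabla F$ is $\max(L^+,L^-)$-Lipschitz. If $0<\gamma L^+\le1$, the map $\Psi(x)=x-\gamma\nabla F(x)$ is $(1+\gamma L^-)$-Lipschitz.*

In particular, all iterates below have finite second moments.

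## 5. Lookahead

**Algorithm 1** (Lookahead, $0<\alpha\le1$). For $t=0,\dots,T-1$:

1. Set $x_{t,0}=z_t$.
2. For $0\le l<\tau$, set $x_{t,l+1}=x_{t,l}-\gamma\nabla F_{\xi_{t,l}}(x_{t,l})$.
3. Set $z_{t+1}=(1-\alpha)z_t+\alpha x_{t,\tau}$.

Write $\mu=(1-\alpha)L^-$ and
$$G^2=\mathbb E_{t,l}\mathbb E\|\nabla F(x_{t,l})\|^2,\qquad B=\frac{2\Delta}{\alpha T\tau\gamma}+\gamma(L^++\mu)\sigma^2.$$
HWH Theorem 5.3 asserts that $G^2\le B$ whenever $\gamma(L^++\mu\tau)\le1$. Section 7 shows that the hypothesis or the conclusion must change. Changing either one is enough.

**Theorem 5.1.** *Let Assumptions 3.1, 4.2 and 4.3 hold, and put $\rho=\mu/(L^++\mu)$. For Algorithm 1:*

*(a) If $\gamma(L^++\mu\tau)\le1$, then $G^2\le(\sqrt\rho+\sqrt{1+\rho})^2B\le6B$.*

*(b) If $\gamma(L^++6\mu\tau)\le1$, then $G^2\le B$.*

The factor in (a) tends to 1 as $L^-/L^+\to0$, the regime that motivates HWH. Section 6 does not depend on this theorem.

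## 6. Local SGD

**Algorithm 2** (Local SGD). For $t=0,\dots,T-1$:

1. Each worker $i$ sets $x_{i,t,0}=z_t$.
2. For $0\le l<\tau$, it sets $x_{i,t,l+1}=x_{i,t,l}-\gamma\nabla F_{\xi_{i,t,l}}(x_{i,t,l})$.
3. Set $z_{t+1}=\mathbb E_i[x_{i,t,\tau}]$.

Define the virtual average and the disagreement by
$$\bar x_{t,l}=\mathbb E_i[x_{i,t,l}],\qquad D_{t,l}=\mathbb E_i\mathbb E\|x_{i,t,l}-\bar x_{t,l}\|^2 .$$
Inside averages we abbreviate $g=\nabla F(x_{i,t,l})$ and $p=\nabla F(\bar x_{t,l})$.

### 6.1. Convergence with Linear Speedup

Given $z_t$, the workers are independent and identically distributed. Their disagreement is therefore an expected sample variance, and it suffices to study one of them.

**Lemma 6.1.** *Under Assumptions 3.1, 4.2 and 4.3, if $\gamma L^+\le1$, then for $0\le l\le\tau$,*
$$D_{t,l}\le\frac{N-1}N\gamma^2\sigma^2\sum_{k=0}^{l-1}e^{2\gamma L^-k}. \tag{3}$$

The other ingredient is inequality (1), summed along the virtual average.

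**Lemma 6.2.** *Under the same assumptions,*
$$\mathbb E_{t,l,i}\mathbb E\big[2\langle p,g\rangle-\gamma L^+\|g\|^2\big]\le\frac{2\Delta}{T\tau\gamma}+\frac{\gamma L^+\sigma^2}N. \tag{4}$$

Completing the square in (4) gives the main result.

**Theorem 6.3.** *Under Assumptions 3.1 and 4.1 to 4.3, if $\gamma L^+\le1$ and $\gamma L^-(\tau-1)\le\frac13$, then Algorithm 2 satisfies*
$$\mathbb E_{t,l}\mathbb E\|\nabla F(\bar x_{t,l})\|^2\le\frac{2\Delta}{T\tau\gamma}+\frac{\gamma\big(L^++\gamma L^2(\tau-1)(N-1)\big)}N\sigma^2. \tag{5}$$

Inequality (5) is exactly the conclusion of HWH Theorem 6.4. That theorem has $\frac14$ in place of $\frac13$, and also requires $\gamma^2L^2(\tau-1)\le\frac12$.

**Corollary 6.4.** *Under Assumptions 3.1, 4.2 and 4.3, let $L=\max(L^+,L^-)$ and $K=T\tau\ge N$. If $\gamma=L^{-1}\sqrt{N/K}$ and $\tau-1\le\frac13\sqrt{K/N^3}$, then*
$$\mathbb E_{t,l}\mathbb E\|\nabla F(\bar x_{t,l})\|^2\le\frac{2L\Delta+\frac43\sigma^2}{\sqrt{NK}}.$$

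### 6.2. Convergence without Linear Speedup

The same lemmas control the gradients at the workers' own iterates. For Algorithm 2, put
$$G^2=\mathbb E_{t,l,i}\mathbb E\|\nabla F(x_{i,t,l})\|^2,$$
and let $c=(e^2-3)/4=1.097\ldots$

**Theorem 6.5.** *Under Assumptions 3.1, 4.2 and 4.3, if $\gamma(L^++L^-\tau)\le1$, then*
$$G^2\le\frac{2\Delta}{T\tau\gamma}+\gamma\max\{L^++L^-,\;cL^-\}\,\sigma^2. \tag{6}$$

When $L^+\ge(c-1)L^-$, the maximum equals $L^++L^-$, and (6) is HWH Theorem 6.7 with its printed constants. The next section shows that, for the remaining ratios, $cL^-$ cannot be lowered.

## 7. Noise at a Local Maximum

The proofs of HWH Theorems 5.3 and 6.7 share the step
$$\gamma^2\tau\sum_{l<\tau}\mathbb E\|\nabla F_{\xi_l}(x_l)\|^2\le\gamma^2\tau\sum_{l<\tau}\mathbb E\|\nabla F(x_l)\|^2+\gamma^2\tau\sigma^2 .$$
Each summand can contribute $\sigma^2$, so the last term should be $\gamma^2\tau^2\sigma^2$.

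The statements themselves also need correction. Near a local maximum, negative curvature amplifies the noise in every round. With many workers, or with small $\alpha$, the point $z_t$ stays near that maximum long enough to make the term containing $\Delta$ negligible.

**Theorem 7.1.** *Let $L^+,L^->0$ and $C<c$. For each of Algorithms 1 and 2, there are a one-dimensional problem satisfying Assumptions 3.1, 4.2 and 4.3, and parameters with $\gamma(L^++L^-\tau)=1$, such that*
$$G^2>\frac{2\Delta}{\alpha T\tau\gamma}+\gamma CL^-\sigma^2. \tag{7}$$
*Here $\alpha=1$ for Algorithm 2.*

Taking $C=1+L^+/L^-$ refutes HWH Theorems 5.3 and 6.7 whenever $L^+/L^-<c-1$. Their Theorem 6.4 does not use the faulty step.

## 8. Conclusion

The linear speedup theorem of HWH follows, under weaker conditions, from one variance recursion and one descent inequality. The same tools determine exactly when their second Local SGD bound holds. We have not decided whether their Lookahead bound holds with its printed constants over the whole step size range when $L^+\ge(c-1)L^-$.

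## A. Comparison to related works

The only earlier proof of (5) that we know is the original one. It bounds the gradient error in four stages (HWH Lemmas 6.1 and 6.2):

1. It derives a cumulative inequality for each pair of workers, involving both parameter differences and gradient differences.
2. It averages over pairs, sums over time a second time, and absorbs the parameter terms into the left side.
3. It uses a bias–variance identity to produce a negative multiple of the spread of the gradients.
4. It cancels the two gradient terms using $\gamma^2L^2(\tau-1)\le\frac12$.

Here all four stages are replaced by the recursion (8), which concerns one worker and one scalar sequence. No gradient term appears, so no condition is needed to cancel it. The descent step is essentially the same in both proofs.

Cheng & Glasgow (2025) treat a more general algorithm and obtain high-probability bounds. Their argument uses clipping, higher moments of the noise, martingale concentration and a Moreau envelope. It does not give (5) under Assumption 3.1.

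## B. Basic lemma

*Proof of Lemma 4.4.* Suppose first that $F$ is $C^2$. The symmetric matrix $\nabla^2F$ has spectrum in $[-L^-,L^+]$. Hence the Jacobian $I-\gamma\nabla^2F$ of $\Psi$ has spectrum in $[0,1+\gamma L^-]$. Both claims follow from the mean value inequality.

In general $\nabla F$ is continuous, because $F+\frac{L^-}2\|\cdot\|^2$ is convex and differentiable. Convolve $F$ with smooth probability densities supported in balls shrinking to $0$. The resulting smooth functions are averages of translates of $F$, so they satisfy Assumptions 4.2 and 4.3. Their gradients converge pointwise to $\nabla F$, and the Lipschitz bounds pass to the limit. □

## C. Lookahead

For one SGD step from $x$ to $x'$, inequality (1) and Assumption 3.1 give
$$\mathbb E[F(x')-F(x)]\le-\tfrac\gamma2(2-\gamma L^+)\mathbb E\|\nabla F(x)\|^2+\tfrac{\gamma^2}2L^+\sigma^2. \tag{$*$}$$

*Proof of Theorem 5.1.* Put $u_t=x_{t,\tau}-z_t$. By (2),
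$$F(z_{t+1})-F(z_t)\le\alpha\big[F(x_{t,\tau})-F(z_t)+\tfrac\mu2\|u_t\|^2\big].$$
The vector $-u_t/\gamma$ is a sum of $\tau$ gradients and $\tau$ martingale differences. Minkowski's inequality therefore gives
$$(\mathbb E_t\mathbb E\|u_t\|^2)^{1/2}\le\gamma(\tau G+\sqrt\tau\,\sigma).$$
Sum the first inequality over $t$, apply $(*)$ to each inner step, and divide by $\alpha T\tau\gamma/2$:
$$(2-\gamma L^+)G^2\le\frac{2\Delta}{\alpha T\tau\gamma}+\gamma L^+\sigma^2+\gamma\mu(\sqrt\tau\,G+\sigma)^2.$$
Let $a=\gamma\mu\tau$ and $\delta=1-\gamma L^+-a$. Expanding the square and using $\gamma\mu\sigma^2\le\rho B$, we get
$$(1+\delta)G^2\le B+2\sqrt{a\rho B}\,G .$$

In case (a), $\delta\ge0$ and $a\le1$. Solving $G^2\le B+2\sqrt{\rho B}\,G$ gives the first bound. The second follows from $(1+\sqrt2)^2<6$.

In case (b), put $r=\mu\tau/(L^++6\mu\tau)$. Then $a\le r$, $\rho\le6r$ and $\delta\ge5r$, so $2\sqrt{a\rho}\le\delta$. Thus $(1+\delta)G^2\le B+\delta\sqrt B\,G$, which forces $G\le\sqrt B$. □

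## D. Local SGD

### D.1. Convergence with linear speedup

*Proof of Lemma 6.1.* Condition on $z_t$. Let $x_l$ be the iterates of one worker, and put $v_l=\operatorname{Var}(x_l)$, so that $v_0=0$. The iterate $x_{l+1}$ equals $\Psi(x_l)$ plus conditionally centered noise with second moment at most $\gamma^2\sigma^2$. Since the mean minimizes mean square distance, Lemma 4.4 gives
$$v_{l+1}\le\mathbb E\|\Psi(x_l)-\Psi(\mathbb Ex_l)\|^2+\gamma^2\sigma^2\le(1+\gamma L^-)^2v_l+\gamma^2\sigma^2. \tag{8}$$
Hence $v_l\le\gamma^2\sigma^2\sum_{k<l}e^{2\gamma L^-k}$. For $N$ independent copies of $x_l$, the expected mean square distance to their average is $\frac{N-1}Nv_l$. Taking the expectation over $z_t$ proves (3). □

*Proof of Lemma 6.2.* The increment $\bar x_{t,l+1}-\bar x_{t,l}$ equals $-\gamma\mathbb E_i[g]$ plus conditionally centered noise. The workers sample independently, so this noise has second moment at most $\gamma^2\sigma^2/N$. By (1) and $\|\mathbb E_ig\|^2\le\mathbb E_i\|g\|^2$,
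$$\mathbb E[F(\bar x_{t,l+1})-F(\bar x_{t,l})]\le-\frac\gamma2\,\mathbb E_i\mathbb E\big[2\langle p,g\rangle-\gamma L^+\|g\|^2\big]+\frac{\gamma^2L^+\sigma^2}{2N}.$$
Sum over $t$ and $l$. Since $\bar x_{t,\tau}=\bar x_{t+1,0}$, the left side telescopes to $\mathbb EF(z_T)-F(z_0)\ge-\Delta$. Dividing by $T\tau\gamma/2$ gives (4). □

*Proof of Theorem 6.3.* Because $\gamma L^+\le1$,
$$\|p\|^2=2\langle p,g\rangle-\|g\|^2+\|g-p\|^2\le\big[2\langle p,g\rangle-\gamma L^+\|g\|^2\big]+L^2\|x_{i,t,l}-\bar x_{t,l}\|^2.$$
Take expectations and average over $t,l,i$. The bracket is bounded by (4). Each exponential in (3) is at most $e^{2/3}<2$, so $D_{t,l}\le2l\frac{N-1}N\gamma^2\sigma^2$. As $\mathbb E_l[2l]=\tau-1$, the last term contributes at most $\gamma^2L^2(\tau-1)\frac{N-1}N\sigma^2$. This is (5). □

**Remark D.1.** Under the original hypotheses of HWH, even Lemma 4.4 can be omitted. Expanding the square gives $\|\Psi(x)-\Psi(y)\|^2\le(1+q)\|x-y\|^2$ with $q=2\gamma L^-+\gamma^2L^2$, and those hypotheses give $q(\tau-1)\le1$. So (8) holds with factor $1+q$. By induction, for $l\le\tau$,
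$$v_l\le l\gamma^2\sigma^2+q\sum_{k<l}v_k\le\big(l+ql(l-1)\big)\gamma^2\sigma^2\le2l\gamma^2\sigma^2 .$$
This is the only bound on $v_l$ that the proof of (5) uses.

*Proof of Corollary 6.4.* By Lemma 4.4, Assumption 4.1 holds with this $L$. The parameters satisfy $\gamma L\le1$ and $\gamma L(\tau-1)\le1/(3N)$. So Theorem 6.3 applies, and its noise term is at most $\frac43\gamma L\sigma^2/N$. Substitute the value of $\gamma$. □

### D.2. Convergence without linear speedup

*Proof of Theorem 6.5.* Write $A=2\Delta/(T\tau\gamma)$ and $a=\gamma L^-\tau$. The hypothesis is $a\le1-\gamma L^+$.

*Case 1: $L^+\ge1.2L^-$.* By (2),
$$\mathbb EF(z_{t+1})\le\mathbb E_i\mathbb EF(x_{i,t,\tau})+\tfrac{L^-}2D_{t,\tau}.$$
By (3),
$$D_{t,\tau}\le\gamma^2\sigma^2\tau\int_0^1e^{2as}\,ds\le\gamma^2\sigma^2\tau(1+2.2a).$$
The last step holds because the integral is convex in $a$, equals $1$ at $a=0$, and equals $(e^2-1)/2<3.2$ at $a=1$. Apply $(*)$ to every step of every worker and sum over rounds. Since $2-\gamma L^+\ge1+a$ and $2.2L^-\le L^++L^-$,
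$$(1+a)G^2\le A+\gamma\sigma^2(L^++L^-+2.2aL^-)\le(1+a)\big[A+\gamma\sigma^2(L^++L^-)\big].$$

*Case 2: $L^+<1.2L^-$.* Here $a>0$. Put $L=\max(L^+,L^-)$. Young's inequality $2\langle g-p,g\rangle\le a\|g\|^2+\|g-p\|^2/a$, together with $a\le1-\gamma L^+$ and Lemma 4.4, gives
$$\|g\|^2\le\big[2\langle p,g\rangle-\gamma L^+\|g\|^2\big]+\frac{L^2}a\|x_{i,t,l}-\bar x_{t,l}\|^2.$$
In (3), use $\gamma L^-\le1/\tau$ and bound left Riemann sums by integrals:
$$\mathbb E_lD_{t,l}\le\frac{N-1}N\gamma^2\sigma^2\tau\int_0^1\!\!\int_0^se^{2u}\,du\,ds=\frac{N-1}Nc\,\gamma^2\sigma^2\tau.$$
Combining these two bounds with (4),
$$G^2\le A+\gamma\sigma^2\Big(\frac1NL^++\frac{N-1}N\cdot\frac{cL^2}{L^-}\Big).$$
If $L^+\le L^-$, then $cL^2/L^-=cL^-$. Otherwise $cL^2/L^-<1.44\,cL^-<2L^-<L^++L^-$. In both situations the convex combination is at most the maximum in (6). □

## E. Noise at a local maximum

*Proof of Theorem 7.1.* Multiplying every $F_\xi$ by $\lambda>0$ and dividing $\gamma$ by $\lambda$ leaves the iterates unchanged, and multiplies both sides of (7) by $\lambda^2$. So we may assume $L^-=1$.

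Let $F$ be the even $C^1$ function with
$$F(x)=-x^2/2\quad(|x|\le5),\qquad F'(x)=-5+L^+(x-5)\quad(x\ge5).$$
It attains its minimum and satisfies Assumptions 4.2 and 4.3. Let $F_\xi(x)=F(x)+\xi x$ with $\xi$ uniform on $\{-1,1\}$, so that $\sigma=1$. Take $z_0=0$ and $\gamma=1/(L^++\tau)$.

Both algorithms have the form $z_{t+1}=(1-\alpha)z_t+\alpha\mathbb E_i[x_{i,t,\tau}]$, with $N=1$ for Lookahead and $\alpha=1$ for Local SGD.

*One round.* Suppose $|z_t|\le1$. Inside $[-5,5]$, a worker follows $x_{l+1}=(1+\gamma)x_l-\gamma\xi_l$. By induction, $|x_l|+1\le2(1+\gamma)^l<2e$ for $l\le\tau$, so the worker never leaves this interval. Its variance given $z_t$ is therefore exactly $v_l=\gamma^2\sum_{k<l}(1+\gamma)^{2k}$, and
$$\mathbb E[F'(x_l)^2\mid z_t]=\mathbb E[x_l^2\mid z_t]\ge v_l.$$
The average $\bar v=\mathbb E_l[v_l]$ satisfies
$$\frac{\bar v}\gamma=\frac1{2+\gamma}\left(\frac{(1+\gamma)^{2\tau}-1}{\tau\gamma(2+\gamma)}-1\right)\longrightarrow c\qquad(\tau\to\infty).$$
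Fix $\tau$ with $\bar v>C\gamma$. Then fix an integer $S\ge1$ with
$$\bar v>\frac{2\Delta}{S\tau\gamma}+C\gamma. \tag{9}$$

*Many rounds.* Let $n$ be a positive integer. For Lookahead take $\alpha=1/n$ and $T=nS$. For Local SGD take $N=n$ and $T=S$. In both cases $\alpha T=S$ and $\alpha/N=1/n$.

Given $z_t$ with $|z_t|\le1$, the point $z_{t+1}$ has mean $[1+\alpha((1+\gamma)^\tau-1)]z_t$ and variance $\alpha^2v_\tau/N$. The bracket lies between $1$ and $1+2\alpha\le e^{2\alpha}$. Hence $w_t=\mathbb E\min(z_t^2,1)$ satisfies
$$w_0=0,\qquad w_{t+1}\le e^{4\alpha}w_t+\alpha^2v_\tau/N,$$
where on the event $|z_t|>1$ we used only $\min(z_{t+1}^2,1)\le1=\min(z_t^2,1)$. For $t\le T$ it follows that
$$\mathbb P(|z_t|>1)\le w_t\le Se^{4S}v_\tau/n.$$
Therefore $G^2\ge(1-Se^{4S}v_\tau/n)\,\bar v$. By (9), inequality (7) holds for all sufficiently large $n$. □
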